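\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\va}{\mathbf{a}}

\title{On the complexity of $k$-flip local search for quadratic binary optimization on planar graphs and grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For quadratic functions of $n$ binary variables with a planar interaction graph, we show that the shortest descending path to a $k$-flip local minimum has worst-case length $2^{\Theta(n/\sqrt{k})}$, for every $k$ from $1$ up to a small constant fraction of $n$. In the same range, the worst case for treewidth $w$ is $2^{\Theta(n\min\{1,w/k\})}$, provided that $w$ exceeds an absolute constant. On the grid of fixed dimension $d\geq2$ it is $2^{\Theta(n/k^{1/d})}$, provided that $k$ and $n/k$ exceed a constant depending on $d$.
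\end{abstract}

\section{Introduction}

This paper is about local search for the problem
\begin{equation}\label{eq:qubo}
\min_{\vx\in\{0,1\}^n} f(\vx)=\sum_{i<j}Q_{ij}x_ix_j+\sum_i b_ix_i+b_0,
\end{equation}
whose coefficients are integers of absolute value at most $U\geq1$. We say that $f$ is a function \emph{on} a graph $G$ if its variables are the vertices of $G$ and $Q_{ij}=0$ whenever $i$ and $j$ are not adjacent. A \emph{$k$-descent} is a sequence of binary vectors in which each step changes at most $k$ components and strictly decreases $f$. It is \emph{complete} if it cannot be continued, that is, if it ends at a $k$-flip local minimum. A step may be found by any means, for instance by choosing $k$ variables adaptively and optimizing over them exactly.

Let $\lambda_k(G)$ be the maximum, over all functions on $G$ and all starting vectors, of the number of steps in a \emph{shortest} complete $k$-descent. A lower bound on $\lambda_k(G)$ therefore applies to every pivot rule. Since coefficients may be zero, $\lambda_k(G)$ does not decrease when vertices or edges are added to $G$.

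Sch\"affer and Yannakakis \cite{SY} proved that all complete $1$-descents from a given vector can be exponentially long, even for the maximum cut problem. Monien and Tscheuschner \cite{MT}, and later Michel and Scott \cite{MS}, obtained $2^{\Omega(n)}$ steps on graphs of maximum degree four. Kaznatcheev and Volgering \cite{KV} observed that both constructions have bounded treewidth and contain a $K_5$ minor, and they gave a construction of pathwidth three that uses cubic terms. With five values per variable, even a path suffices \cite{HHH}. In the other direction, short $1$-descents exist when $G$ has a small vertex cover \cite{CJKMV,Kaz}.

Papp \cite{Papp} gave an explicit hard instance of \eqref{eq:qubo} for $k=1$ and extended it to every fixed $k$ by tying together $k$ copies of each variable. With $n$ variables in total, copying yields $2^{\Omega(n/k)}$ steps, and we know of no better published dependence on $k$. This bound is only polynomial at $k=n/\log n$, and only constant when $k$ is proportional to $n$. It leaves open how much of the loss in the exponent is a real advantage of large neighborhoods.

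We show that the answer depends on the graph, and we determine it in the following cases. Here $c$ is an absolute constant. In the last row $d\geq 2$ is fixed, and both $c_d$ and the implied constants depend on $d$.
\begin{center}
\begin{tabular}{lll}
\toprule
Graphs with $n$ vertices & Largest $\log_2\lambda_k$ & Range\\
\midrule
planar & $\Theta(n/\sqrt{k})$ & $1\leq k\leq n/c$\\
treewidth at most $w$ & $\Theta(n\min\{1,w/k\})$ & $1\leq k\leq n/c$ and $w\geq c$\\
the $d$-dimensional grid & $\Theta(n/k^{1/d})$ & $c_d\leq k\leq n/c_d$\\
\bottomrule
\end{tabular}
\end{center}
Thus the factor $k$ lost by copying is unavoidable for bounded treewidth, while on planar graphs the true loss is $\sqrt{k}$. For comparison, a global minimum on a planar graph can be computed with $2^{O(\sqrt n)}$ arithmetic operations \cite{LT}. Whenever $k=o(n)$, the worst-case number of local search steps already has an exponent of larger order, regardless of the cost of a step.

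Our hard instances have coefficients of $O(n)$ bits. As in \cite{Papp}, they depend on $k$ and come with a prescribed starting vector. They use linear terms freely, so we make no claim about the maximum cut problem on planar graphs.

Section 2 proves the upper bounds, and Section 3 settles bounded $k$ for planar graphs. The main construction is in Section 4: a counter that advances slowly even if several of its registers are rewritten at once, with each register protected by an error-correcting code. Section 5 places this counter in a grid. The quantity $n/\sqrt{k}$ is also, up to a constant, the Bravyi--Poulin--Terhal bound \cite{BPT} on the number of bits in a classical code of distance $k$ with local checks in two dimensions. That bound and its $d$-dimensional analogue are attained by stretching good codes over the grid \cite{Baspin,LWH}, and our layout borrows this idea. A code by itself only supplies vectors that are far apart. The counter is what forces a descent to visit many of them.

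\section{An upper bound from separators}

For $k=1$, the set $S$ in the next lemma is a vertex cover, and bounds of this kind appear in \cite{CJKMV,Kaz}. The \emph{best improvement rule} always takes a step of largest decrease.

\begin{lem}\label{lem:upper}
Let $G$ have $n\geq k$ vertices, and suppose that every component of $G-S$ has at most $k$ vertices. Then $\lambda_k(G)\leq(4n/k)2^{|S|}$. Moreover, the best improvement rule stops within $\bigl(2+(3n/k)\ln(n^2U)\bigr)2^{|S|}$ steps.
\end{lem}
\begin{proof}
Start with the components of $G-S$, and merge two parts whenever they have at most $k$ vertices in total. In the end at most one part has $k/2$ or fewer vertices, so there are $h\leq3n/k$ parts. Let $F(\vx)$ be the minimum of $f$ over the vectors that agree with $\vx$ on $S$. No edge joins two parts, so $f(\vx)-F(\vx)$ is the sum of the $h$ decreases obtained by optimizing the parts separately.

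Proceed in rounds. First optimize the parts, reaching in at most $h$ steps a vector with $f=F$. Then take any improving step, if there is one. The vectors with $f=F$ reached in different rounds have different values, and hence different restrictions to $S$. There are thus at most $2^{|S|}$ rounds, each of at most $h+1\leq4n/k$ steps.

A best improvement step from $\vx$ decreases $f$ by at least $(f(\vx)-F(\vx))/h$. Between consecutive visits to the same restriction to $S$, the integer $f-F\leq n^2U$ is therefore multiplied by at most $1-1/h$. Once it is zero, that restriction cannot recur. So each restriction is visited at most $2+h\ln(n^2U)$ times.
\end{proof}

We write $[L]=\{1,\dots,L\}$, and $[L]^d$ for the grid graph in which points at Euclidean distance one are adjacent.

\begin{thm}\label{thm:upper}
Let $G$ have $n\geq k$ vertices. Then $\lambda_k(G)$ is at most
\begin{enumerate}
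\item[(a)] $2^{O(n/\sqrt k)}$ if $G$ excludes a fixed minor, and in particular if $G$ is planar;
\item[(b)] $2^{O(n\min\{1,w/k\})}$ if $G$ has treewidth at most $w$, where $w\geq1$;
\item[(c)] $2^{O(dn/k^{1/d})}$ if $G=[L]^d$.
\end{enumerate}
The best improvement rule obeys the same bounds up to a factor $O(\log(2nU))$.
\end{thm}
\begin{proof}
In each case there is a standard choice of $S$ for Lemma \ref{lem:upper}.

(a) A subgraph with $N$ vertices can be split into components of size at most $2N/3$ by deleting $O(\sqrt N)$ vertices \cite{AST}. Apply this repeatedly to components with $N>k$ vertices, charging $O(1/\sqrt N)$ to each of their vertices. The charges to one vertex are bounded by a geometric series of sum $O(1/\sqrt k)$. Hence $|S|=O(n/\sqrt k)$.

(b) Root a tree decomposition of width at most $w$. While more than $k$ vertices remain, choose a lowest node whose subtree contains more than $k$ remaining vertices in its bags. Add the bag of this node to $S$. The other remaining vertices of the subtree now lie in components of size at most $k$, and we discard all vertices of the subtree. This happens at most $n/k$ times, so $|S|\leq(w+1)n/k$. For $w>k$, use the trivial bound $2^n$.

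(c) Let $S$ consist of the points that have a coordinate divisible by $\lfloor k^{1/d}\rfloor+1$.
\end{proof}

\section{A planar construction for the 1-flip neighborhood}

The following is a quadratic variant of the controlled doubling construction of Kaznatcheev and Volgering \cite{KV}. Its pattern of signals is theirs, and the variable $t_i$ takes the place of their cubic term.

Let $N\geq1$. The variables are $u_0,v_0$ and, for $i\in[N]$, the seven variables $u_i,y_i,y_i',z_i,z_i',t_i,v_i$. Put
\begin{align*}
S_i&=u_{i-1}(2y_i'-2z_i'-1)+3y_i'(2y_i-1)+3z_i'(2z_i-1)+y_i(7u_i-6)+z_i(7u_i-7),\\
T_i&=(z_i-y_i)(2v_{i-1}-1),\\
T_i'&=t_i(2z_i-2v_{i-1}-1),\\
T_i''&=v_i(6t_i-4u_i+2y_i+2v_{i-1}-1).
\end{align*}
Let $g_1,\dots,g_{4N+2}$ be the list
\[
u_N,\quad S_N,\dots,S_1,\quad v_0(2u_0-1),\quad T_1,T_1',T_1'',\ \dots,\ T_N,T_N',T_N'',
\]
and define $f_N=-\sum_j16^{4N+2-j}g_j$.

Say that a variable \emph{prefers} the value that gives the smaller $f_N$ when the other variables are fixed. At binary points, every partial derivative of every $g_j$ is an integer of absolute value at most $14$. Since $14\sum_{j\geq1}16^{-j}<1$, the first nonzero partial derivative in the list decides the preference, with a positive sign meaning that $1$ is preferred. This gives Table \ref{tbl:pref}, in which there are no ties.

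\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Variable & Deciding partial derivative & Prefers $1$ exactly when\\
\midrule
$u_N$ & $1$ & always\\
$u_{i-1}$ & $2y_i'-2z_i'-1$ & $y_i'\wedge\neg z_i'$\\
$y_i$ & $7u_i+6y_i'-6$; if zero, $1-2v_{i-1}$ & $u_i\vee(y_i'\wedge\neg v_{i-1})$\\
$z_i$ & $7u_i+6z_i'-7$; if zero, $2v_{i-1}-1$ & $u_i\wedge(z_i'\vee v_{i-1})$\\
$y_i'$ & $6y_i-3+2u_{i-1}$ & $y_i$\\
$z_i'$ & $6z_i-3-2u_{i-1}$ & $z_i$\\
$t_i$ & $2z_i-2v_{i-1}-1$ & $z_i\wedge\neg v_{i-1}$\\
$v_0$ & $2u_0-1$ & $u_0$\\
$v_i$ & $6t_i-4u_i+2y_i+2v_{i-1}-1$ & $t_i\vee(\neg u_i\wedge(y_i\vee v_{i-1}))$\\
\bottomrule
\end{tabular}
\caption{The preferred values of the variables of $f_N$, for $i\in[N]$.}\label{tbl:pref}
\end{table}

\begin{thm}\label{thm:small}
Every complete $1$-descent of $f_N$ from the zero vector has at least $2^N$ steps. For every $k\geq1$, there is a planar graph $G$ with $k(7N+2)$ vertices and treewidth at most $8$ such that $\lambda_k(G)\geq2^N$.
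\end{thm}
\begin{proof}
Let $V_i$ be the set of variables of index at most $i$. Call $V_i$ \emph{off} if all its variables are $0$, and \emph{on} if those of index $i$ are $1$ and the others are $0$. By the table and induction, in both states every variable of $V_i$ other than $u_i$ has its preferred value.

Consider a complete $1$-descent. Suppose that at some moment $V_i$ is off, and that from then on $u_i$ prefers $1$ as long as $v_i$ has not been flipped. We claim that $v_i$ is eventually flipped, that $V_i$ is on immediately afterwards, and that this takes at least $2^i$ steps. We claim the same with off and on exchanged and $u_i$ preferring $0$.

For $i=0$, the flips in $V_0$ are $u_0$ and then $v_0$. Let $i\geq1$. The preferences of the variables of index $i$ depend on $V_{i-1}$ only through $v_{i-1}$, so they are not disturbed while $V_{i-1}$ is switching. If $V_i$ is off, the table forces the following order of flips in $V_i$.
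\begin{enumerate}
\item The variables $u_i,y_i,y_i'$ become $1$, in this order.
\item Now $u_{i-1}$ prefers $1$, and no variable of index $i$ can move until $v_{i-1}=1$. By induction, $V_{i-1}$ switches on.
\item The variables $z_i,z_i'$ become $1$.
\item Now $u_{i-1}$ prefers $0$, and no variable of index $i$ can move until $v_{i-1}=0$. By induction, $V_{i-1}$ switches off.
\item The variables $t_i,v_i$ become $1$, and $V_i$ is on.
\end{enumerate}
If $V_i$ is on, the order is forced except for the flip of $t_i$.
\begin{enumerate}
\item The variables $u_i,z_i,z_i'$ become $0$. Once $z_i=0$, the variable $t_i$ prefers $0$ and may flip at any time. It occurs in no preference except that of $v_i$, and $v_i$ prefers $1$ regardless of $t_i$ while $y_i=1$ or $v_{i-1}=1$.
\item Now $u_{i-1}$ prefers $1$, and no variable of index $i$ other than $t_i$ can move until $v_{i-1}=1$. So $V_{i-1}$ switches on.
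\item The variables $y_i,y_i'$ become $0$.
\item Now $u_{i-1}$ prefers $0$, and no variable of index $i$ other than $t_i$ can move until $v_{i-1}=0$. So $V_{i-1}$ switches off.
\item The variable $t_i$ becomes $0$ if it has not done so yet. Then $v_i$ becomes $0$, and $V_i$ is off.
\end{enumerate}
In both cases $V_{i-1}$ switches twice, which proves the claim. Taking $i=N$ gives the first assertion.

To see that the graph is planar, consider the nine variables consisting of $u_{i-1}$, $v_{i-1}$ and those of index $i$. Draw the hexagon $u_i\,y_i\,y_i'\,u_{i-1}\,z_i'\,z_i$, with the path $u_i\,v_i\,v_{i-1}\,u_{i-1}$ across it. On one side of this path, join $y_i$ to $v_i$ and $v_{i-1}$. On the other side, join $z_i$ to $v_{i-1}$, and put $t_i$ in the face $u_i\,v_i\,v_{i-1}\,z_i$, joined to the last three of these vertices. The graph of $f_N$ is obtained by gluing these planar graphs in a chain along the edges $u_iv_i$. It is therefore planar and has treewidth at most $8$.

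For general $k$ we use the copying of \cite{Papp}. Give each variable $x$ another $k-1$ copies $x'$, and add the terms $M(x-x')^2$ with $M>\max f_N-\min f_N$. This only attaches leaves to the graph. Along a descent from zero all copies agree, so the $k$-descents of the new function are exactly the $1$-descents of $f_N$.
\end{proof}

\section{The construction for large neighborhoods}

Copying obtains one doubling from every $\Theta(k)$ variables. To do better, we use $\Theta(k)$ variables to store a register of many bits. A single step can then rewrite a bounded number of registers arbitrarily, and we need a counter that tolerates this.

Fix positive integers $p$, $r$ and $B\geq4r+4$, and put
\[
R=2^p,\qquad m=p(r+2),\qquad q=2^m=R^{r+2}.
\]
A \emph{state} is a vector $\va=(a_1,\dots,a_B)\in\{0,\dots,q-1\}^B$, whose components are the \emph{registers}. With $a_{B+1}=0$, its \emph{digits} are
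\[
e_i=(a_i-Ra_{i+1})\bmod q\ \in\{0,\dots,q-1\},\qquad i\in[B].
\]
The state is \emph{admissible} if $e_i\leq R$ for all $i$, and \emph{final} if $e_i=R$ for all $i$. Define integers $A_i$ by $A_{B+1}=0$ and $A_i=RA_{i+1}+e_i$, so that $A_i\equiv a_i\pmod q$, and let
\begin{equation}\label{eq:Phi}
\Phi(\va)=\sum_{i=1}^BA_i=\sum_{i=1}^B(1+R+\dots+R^{i-1})e_i.
\end{equation}
One may picture the registers as gears with $q$ positions and a little slack, each turning $R$ times as fast as the next. Nesterov's Chebyshev--Rosenbrock function has a similar chain of couplings in continuous variables; see \cite{Jarre}.

\begin{lem}\label{lem:counter}
\leavevmode
\begin{enumerate}
\item[(a)] The zero state is admissible and has $\Phi=0$. A final state has $\Phi\geq R^B$.
\item[(b)] In an admissible state that is not final, one register can be changed so that the state remains admissible and $\Phi$ increases by $1$.
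\item[(c)] If admissible states $\va,\va'$ differ in at most $r$ registers, then $|\Phi(\va')-\Phi(\va)|<rq$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is immediate from \eqref{eq:Phi}.

For (b), take the least $i$ with $e_i<R$ and add $1$ to $a_i$ modulo $q$. Then $e_i$ increases by $1$. If $i>1$, the digit $e_{i-1}$ drops from $R$ to $0$. No other digit changes. Hence $A_i$ increases by $1$ and every other $A_j$ is unchanged.

For (c), let $D_i=A_i'-A_i$. Admissibility gives $|D_i|\leq R|D_{i+1}|+R$. Let $s_i$ be the least $s\geq0$ with $a_{i+s}=a'_{i+s}$, so that $s_i\leq r$. We show by downward induction that
\[
|D_i|\leq R+R^2+\dots+R^{s_i},
\]
where an empty sum is zero. This holds for $i=B+1$. If it holds for $i+1$, then
\[
|D_i|\leq R+\dots+R^{s_{i+1}+1}<R^{r+2}=q.
\]
If $a_i\neq a_i'$, then $s_i=s_{i+1}+1$ and we are done. If $a_i=a_i'$, then $q$ divides $D_i$, so $D_i=0$, as required. Thus at most $r$ of the $D_i$ are nonzero, and each has absolute value less than $q$.
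\end{proof}

Next we encode the registers. We use the linear-size encodable codes of Spielman \cite{Spielman} in the following form: \emph{there is an integer $\gamma_0$ such that, for every $m\geq1$, some Boolean circuit with $m$ inputs and at most $\gamma_0m$ gates of fan-in at most two maps any two distinct inputs to outputs that differ in at least $m/\gamma_0$ gates.} (Message lengths between those of the code family are obtained by padding with zeros.)

Build a circuit $\mathcal C$ of AND and NOT gates whose inputs are the bits of the registers. Its \emph{nodes}, meaning inputs and gates, are divided into $B$ \emph{blocks}. Block $i$ contains the bits of $a_i$, $\gamma_0$ copies of the encoder applied to $a_i$, gates that compute the bits of $e_i$, and gates that compute a \emph{flag} equal to $1$ exactly when $e_i\leq R$. Multiplication by $R$ modulo $q$ is a shift, so the last two tasks take one subtraction and one comparison of $m$-bit numbers. Fan-out can be reduced by trees of double negations, at the cost of a constant factor in size. Hence there is an integer $\gamma$, \emph{independent of $p$, $r$ and $B$}, for which the following hold.
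\begin{enumerate}
\item[(C1)] Every block has at most $\gamma m$ nodes.
\item[(C2)] A gate of block $i$ reads only nodes of block $i$ and bits of $a_{i+1}$. Every node is read by at most two gates of any one block.
\item[(C3)] If two states differ in $a_i$, they give different values to at least $m$ nodes of block $i$.
\end{enumerate}

A \emph{penalty} on $G$ is a function of the form \eqref{eq:qubo} on $G$ that is nonnegative at all binary vectors. For positive $\alpha$ and $\beta$, an \emph{$(\alpha,\beta)$-realization} of the counter is a penalty whose zeros are vectors $X(\va)$, one for each admissible state $\va$, such that:
\begin{enumerate}
\item[(R1)] the value of each node of $\mathcal C$ appears in a fixed component of $X(\va)$;
\item[(R2)] if $\va$ and $\va'$ differ in exactly $j$ registers, then the Hamming distance between $X(\va)$ and $X(\va')$ is at least $\alpha j$ and at most $\beta j$.
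\end{enumerate}

\begin{lem}\label{lem:transfer}
If there is an $(\alpha,\beta)$-realization $P$ on $G$, and $\beta\leq k\leq r\alpha$, then $\lambda_k(G)\geq2^{pB/2}$.
\end{lem}
\begin{proof}
By \eqref{eq:Phi} and (R1), there is a linear form $\phi$ with nonnegative integer coefficients such that $\phi(X(\va))=\Phi(\va)$. Put
\[
f=MP-\phi,\qquad M=1+\phi(1,\dots,1).
\]
Then $f(X(\mathbf 0))=0$, and $f>0$ wherever $P>0$. So a $k$-descent from $X(\mathbf 0)$ visits only vectors $X(\va)$, where $f=-\Phi(\va)$. Since $\beta\leq k$, Lemma \ref{lem:counter}(b) shows that a complete descent ends in a final state. Since $k\leq r\alpha$, each step changes at most $r$ registers. By Lemma \ref{lem:counter}(a) and (c), the number of steps is at least
\[
\frac{R^B}{rq}\geq R^{B-2r-2}\geq R^{B/2}.\qedhere
\]
\end{proof}

Here $M$ has $O(pB)$ bits. In both applications below, $pB\leq n$ and the coefficients of $P$ are $O(n)$, so those of $f$ have $O(n)$ bits.

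We construct penalties by two standard devices. First, the equations $z=xy$, $z=1-x$, $z=x$ and $z=1$ describe the zero sets of the penalties
\begin{equation}\label{eq:gates}
xy-2xz-2yz+3z,\qquad(x+z-1)^2,\qquad(x-z)^2,\qquad1-z,
\end{equation}
respectively \cite{BH}. Adding penalties intersects their zero sets.

Second, a penalty $P$ on a minor $H$ of $G$ can be \emph{lifted} to $G$ (cf.\ \cite{Choi}). Each vertex of $H$ is represented by a connected branch set in $G$. Place each linear term of $P$ on a vertex of the corresponding branch set, and each quadratic term on an edge between the corresponding branch sets. Add $M'(x-y)^2$ for every edge $xy$ inside a branch set, and $M'x$ for every vertex $x$ outside all branch sets. Here $M'$ is one more than the sum of the absolute values of the coefficients of $P$. The result is a penalty, and its zeros arise from those of $P$ by copying each variable over its branch set and writing $0$ elsewhere.

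\begin{thm}\label{thm:tw}
There is an absolute constant $c$ such that, for $w\geq c$ and $1\leq k\leq n/c$, the maximum of $\lambda_k(G)$ over graphs with $n$ vertices and treewidth at most $w$ is $2^{\Theta(n\min\{1,w/k\})}$. If $k\geq c$, the lower bound holds on graphs of maximum degree three.
\end{thm}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}(b), and for $k<c$ the lower bound follows from Theorem \ref{thm:small}. Otherwise, replacing $w$ by $\min\{w,k\}$, we may assume $c\leq w\leq k$. Choose
\[
r=4\gamma,\qquad p=\Bigl\lfloor\frac{w}{20\gamma(r+2)}\Bigr\rfloor,\qquad B=\lfloor n/k\rfloor,\qquad\ell=\Bigl\lfloor\frac{k}{2\gamma m}\Bigr\rfloor.
\]
If $c$ is large enough, then $p\geq1$ and $B\geq4r+4$. Also $20\gamma m\leq w\leq k$, so $\ell\geq10$.

Use \eqref{eq:gates} to impose the gate equations of $\mathcal C$ and to set every flag to $1$. By (C2), each node occurs in at most five gate equations. The graph $H$ of this penalty therefore has maximum degree at most $10$, and its edges lie within blocks or between consecutive blocks. Obtain $G$ by replacing each node with a path of $\ell$ vertices and attaching the edges of $H$ to distinct vertices among the first ten of each path. Then $G$ has maximum degree at most three, and it has at most $\gamma m\ell B\leq n$ vertices. For each two consecutive blocks, form a bag from the first ten vertices of all their paths. The rest of $G$ consists of pendant paths, so the treewidth is at most $20\gamma m\leq w$.

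Lift the penalty to $G$. A change of $j$ registers changes at least $jm$ nodes by (C3), and affects at most $2j$ blocks by (C2). So we have a realization with $\alpha=m\ell$ and $\beta=2\gamma m\ell$. The choice of $\ell$ gives $\beta\leq k\leq4\gamma m\ell=r\alpha$. By Lemma \ref{lem:transfer}, $\lambda_k(G)\geq2^{pB/2}=2^{\Omega(nw/k)}$.
\end{proof}

\section{Extension to grids and planar graphs}

We now place each block of $\mathcal C$ in a cube of side $\ell=\Theta(k^{1/d})$. Such a cube has room for $\Theta(\ell^{d-1})$ nodes, each repeated $\ell$ times, and for all the wires between them. We first show that a square tile of constant size can impose any condition on a constant number of bits.

\begin{lem}\label{lem:tile}
For every $t\geq 1$ there are an integer $K$ and distinct $h_1,\dots,h_t\in[K]$ with the following property. For every $W\subseteq\{0,1\}^t$, some penalty on $[K]^2$ has exactly one zero for each $\omega\in W$, and no other zeros. In the zero belonging to $\omega$, the four vertices $(1,h_s)$, $(K,h_s)$, $(h_s,1)$, $(h_s,K)$ have the value $\omega_s$, for every $s\in[t]$.
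\end{lem}
\begin{proof}
Take a circuit of AND and NOT gates that tests membership in $W$, with one variable per node. Give each gate private copies of its inputs and output, and give each input $\omega_s$ four further copies, called terminals. Using \eqref{eq:gates}, impose each gate equation on the private copies, tie every copy to its original by an \emph{equality edge}, and set the output to $1$. The zeros of this penalty correspond bijectively to $W$.

Apart from the equality edges, the graph consists of vertex-disjoint triangles, edges and vertices. Draw it in the unit square, with the terminals of $\omega_s$ at $(0,\eta_s)$, $(1,\eta_s)$, $(\eta_s,0)$, $(\eta_s,1)$, where $\eta_s=s/(t+1)$, and everything else in the interior. We can arrange that only equality edges cross, at finitely many points and two at a time.

We remove the crossings by the usual device of three exclusive-ors \cite{McColl}. Cut out a small disc around a crossing, and put new variables $x,y,x',y'$, in cyclic order, on the four loose ends. The remaining pieces of the edges are still equality edges. Add the penalty
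\[
(x+y+z-2z_1)^2+(y+x'+z-2z_2)^2+(x'+y'+z-2z_3)^2,
\]
where $z,z_1,z_2,z_3$ are also new. For given $x$ and $y$ it has exactly one zero, and in that zero $z=x\oplus y$, $x'=x$ and $y'=y$. Its graph consists of the triangles $zxy$, $zyx'$ and $zx'y'$, each with one more vertex inside, so it can be drawn in the disc without crossings.

We now have a plane graph. Replace its vertices by small disjoint axis-parallel rectangles in the unit square, each containing its vertex. Replace its edges by disjoint paths of horizontal and vertical segments that meet the rectangles only at their ends. All corners can be taken rational. Let $K-1$ be a common denominator of the $\eta_s$ and of all these coordinates, for all the finitely many $W$. Scaling by $K-1$ and shifting by $(1,1)$ exhibits the graph as a minor of $[K]^2$, in which the branch set of each terminal contains the required vertex, with $h_s=1+(K-1)\eta_s$. Lift the penalty.
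\end{proof}

Tiles can be assembled as follows. Suppose that every \emph{site} $\sigma\in[N]^d$ carries a word $\omega(\sigma)\in\{0,1\}^t$. We allow an arbitrary condition on each single word, and any set of \emph{links}, which are equations $\omega_s(\sigma)=\omega_s(\sigma')$ between adjacent sites. Divide the grid $[KN]^2\times[N]^{d-2}$ into tiles of shape $K\times K\times1\times\dots\times1$, one per site, and apply Lemma \ref{lem:tile} to each. The tiles of adjacent sites contain adjacent vertices holding their $s$th bits. In directions $1$ and $2$ these lie on facing sides, and in the other directions they occupy the same position in the two tiles. So each link takes one equality edge. The zeros of the resulting penalty correspond bijectively to the solutions of the system of conditions and links. In each zero, the contents of a tile are determined by its word and include the bits of that word.

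\begin{lem}\label{lem:layout}
For every $d\geq2$ there is an integer $K$, depending only on $d$, with the following property. If $J$ and $\ell$ are positive integers with $B=J^d$ and $\gamma m\leq\ell^{d-1}$, then the counter has an $(m\ell,\,3K^2\ell^d)$-realization on a subgraph of $[KJ\ell]^d$.
\end{lem}
\begin{proof}
Let $I=\{0,\dots,\ell-1\}$. We use a classical fact from switching theory \cite{Benes}: every permutation of $I^{s}$ is a product of $2s-1$ permutations, each of which changes at most one coordinate of each point. For $s=1$ this is trivial. For $s>1$, write $I^s=I\times Y$, and form a bipartite multigraph on two copies of $Y$ with one edge $yy'$ for each assignment $(x,y)\mapsto(x',y')$. It is $\ell$-regular, so by K\H{o}nig's theorem it has a proper edge coloring with colors $\chi\in I$. Then
\[
(x,y)\mapsto(\chi,y)\mapsto(\chi,y')\mapsto(x',y')
\]
is a product of three permutations. The middle one permutes each set $\{\chi\}\times Y$, and induction applies.

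Divide the set of sites $[J\ell]^d$ into $B$ cubes of side $\ell$, numbered along a winding path so that consecutive cubes share a facet. Use local coordinates $I^d$ in each cube. Call a site a \emph{hub} if the sum of its local coordinates is divisible by $\ell$. Every axis-parallel line of a cube contains exactly one hub. We name a hub by its first $d-1$ coordinates $u\in I^{d-1}$.

We use $\tau=2+4(2d-3)$ \emph{layers}, numbered from $0$. Each word has one bit $(\kappa,j)$ for every layer $\kappa$ and direction $j\in[d]$. Let $K$ be given by Lemma \ref{lem:tile} for $t=\tau d$. Link the bits $(\kappa,j)$ of any two sites of the same cube that are adjacent in direction $j$. At each hub, require the $d$ bits of each layer to agree. These requirements leave one free bit $\xi(i,\kappa,u)$ for each cube $i$, layer $\kappa$ and hub $u$. It has $d\ell$ copies, along the $d$ lines through the hub, and every bit of every word is one of these copies. We can further impose constraints of three types.
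\begin{enumerate}
\item Any condition on the bits $\xi(i,0,u),\dots,\xi(i,\tau-1,u)$. They all occur in the word of the hub.
\item An equation $\xi(i,\kappa,u)=\xi(i,\kappa',u')$, if $u$ and $u'$ agree outside some coordinate $j\leq d-1$. The line through hub $u$ in direction $j$ meets the line through hub $u'$ in direction $d$, so both bits occur in one word.
\item An equation $\xi(i,\kappa,u)=\xi(i+1,\kappa,u)$. If the two cubes are adjacent in direction $j$, the lines in direction $j$ through the two hubs continue each other, so one link suffices.
\end{enumerate}

Store the nodes of block $i$ at distinct hubs of cube $i$, in layer $i\bmod2$, and set the unused bits of that layer to $0$. For $i<B$, use type 3 constraints to make layer $(i+1)\bmod2$ of cube $i$ a copy of the same layer of cube $i+1$. For $i=B$, set that layer to $0$. By (C2), every node read by a gate of block $i$ is now present in layer $0$ or $1$ of cube $i$.

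Fix $i$ and one of these two layers. Regard each wire from this layer to a gate of block $i$ as an edge from the hub of its source to the hub of the gate. By (C2), this gives a bipartite graph of maximum degree at most two on two copies of $I^{d-1}$. Split it into two matchings, and extend each matching to a permutation $\pi$ of $I^{d-1}$. Factor $\pi$ into $2d-3$ permutations as above. For each factor take a new layer, and use type 2 constraints to make it the correspondingly permuted copy of the preceding layer, beginning with the source layer. The last of these layers holds at hub $\pi(u)$ the bit that the source layer holds at $u$. In total, four permutations use the remaining $4(2d-3)$ layers. The inputs of every gate are now present at its own hub, so type 1 constraints can impose the gate equations and set the flags to $1$.

The solutions of this system correspond bijectively to the admissible states, because the registers determine all nodes, and the nodes determine all layers. Assembling the tiles gives a penalty that satisfies (R1). A change of $j$ registers changes at least $jm$ nodes by (C3), and hence at least $jm\ell$ variables. The words of cube $i$ depend only on blocks $i$ and $i+1$, and thus only on $a_i,a_{i+1},a_{i+2}$. So at most $3j$ cubes are affected, each of which has $K^2\ell^d$ variables. This proves (R2).
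\end{proof}

\begin{thm}\label{thm:grid}
For every $d\geq2$ there is a constant $c_d$ such that, if $n=L^d$ and $c_d\leq k\leq n/c_d$, then
\[
\lambda_k([L]^d)=2^{\Theta(n/k^{1/d})},
\]
where the implied constants depend only on $d$.
\end{thm}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}(c). For the lower bound, take $K$ from Lemma \ref{lem:layout}. Since $K$ and $\gamma$ do not depend on $r$, we may choose
\[
r=3\cdot2^{d+1}\gamma K^2,\quad
\ell=\Bigl\lfloor\Bigl(\frac{k}{3K^2}\Bigr)^{1/d}\Bigr\rfloor,\quad
p=\Bigl\lfloor\frac{\ell^{d-1}}{\gamma(r+2)}\Bigr\rfloor,\quad
J=\Bigl\lfloor\frac{L}{K\ell}\Bigr\rfloor,\quad B=J^d.
\]
If $k$ is large enough in terms of $d$, then $p\geq1$. It follows that $p=\Omega(k^{1-1/d})$ and $\ell^{d-1}/2\leq\gamma m\leq\ell^{d-1}$. If $n/k$ is large enough, then $J\geq(n/k)^{1/d}/(2K)$, so $B=\Omega(n/k)$ and $B\geq4r+4$.

Since $KJ\ell\leq L$, Lemma \ref{lem:layout} gives a realization on a subgraph of $[L]^d$ with $\alpha=m\ell$ and $\beta=3K^2\ell^d$. Moreover,
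\[
\beta\leq k\leq3K^2(2\ell)^d\leq3\cdot2^{d+1}\gamma K^2m\ell=r\alpha.
\]
By Lemma \ref{lem:transfer}, $\lambda_k([L]^d)\geq2^{pB/2}=2^{\Omega(n/k^{1/d})}$.
\end{proof}

Together with Section 3, this settles planar graphs, and with them every proper minor-closed class of unbounded treewidth.

\begin{cor}\label{cor:planar}
There is an absolute constant $c$ such that, for $1\leq k\leq n/c$, the maximum of $\lambda_k(G)$ over planar graphs with $n$ vertices is $2^{\Theta(n/\sqrt k)}$. The same holds, with implied constants depending on the class, for every minor-closed class that has unbounded treewidth and does not contain all graphs.
\end{cor}
\begin{proof}
The upper bounds are Theorem \ref{thm:upper}(a). For the planar lower bound, apply Theorem \ref{thm:grid} with $d=2$ and $L=\lfloor\sqrt n\rfloor$ if $k\geq c_2$, and Theorem \ref{thm:small} with $N=\lfloor(n/k-2)/7\rfloor$ if $k<c_2$. Add isolated vertices as needed. Finally, a minor-closed class of unbounded treewidth contains every planar graph \cite{RS}.
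\end{proof}

\end{document}
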